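# Finitely Dependent Gaussian Mechanisms for Prescribed Privacy Sets: Correlation Length versus Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian output noise can leave an eavesdropper with any prescribed confusion ellipsoid for the initial state of an observable linear system. The known design allows correlation across the whole record, and uncorrelated noise fails in general. We study how much correlation is needed. If the state matrix is invertible and the horizon is long enough, every ellipsoid is attained exactly by noise in which only adjacent samples are correlated. For such a system with one output and $n\ge2$ states, the shortest horizon on which this noise attains almost every ellipsoid is exactly $n(n-1)/2+1$. On shorter horizons, no fixed approximation factor can be guaranteed. For correlation length $1\le q<n$, we determine the threshold within $5q$ samples, and exactly when $q\ge(n-1)/2$. For generic systems with $p$ outputs, the threshold is within $n/p+1$ of $n^2/(2p^2q)$. For stable systems with invertible state matrix, we also find the order of the extra distortion caused by a large but finite correlation length.

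## 1. Introduction

Meters, buildings and industrial plants send their measurements to outside parties for monitoring. Anyone who holds a model of the plant can use these measurements to recover its state. A temperature record, for example, may show which rooms were occupied when the recording began. The owner can add noise before release and choose it so that the sensitive directions of the state remain the most uncertain. Such noise is simplest to generate when each random draw affects only a few consecutive samples. We ask which privacy specifications can be met under this restriction.

*Related studies.* Output noise for dynamical systems has been designed through differential privacy by Le Ny and Pappas (2014), Fisher information by Farokhi and Sandberg (2019), and information-theoretic criteria by Hayati et al. (2021).

The closest work is Hosseinalizadeh and Monshizadeh (2023). Their Theorem 5 shows that every positive definite matrix is the adversary's error covariance for some Gaussian noise with unrestricted correlations. Their Theorem 7 gives a distortion guarantee that grows at least linearly with the horizon. Their Remark 8 notes that uncorrelated noise is preferable online but may be infeasible, and suggests an approximate design.

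Noise aligned with the system's own trajectories appears in Farokhi and Sandberg (2019), Sugiura et al. (2021) and Ren et al. (2026). It is generally correlated over the entire record. Band constraints on noise generation are used in private learning by Choquette-Choo et al. (2023) and Kalinin et al. (2025), who optimize a scalar error rather than prescribe a matrix.

*Contribution.* We strengthen the existence theorem of Hosseinalizadeh and Monshizadeh (2023) by requiring noise samples more than $q$ steps apart to be independent.

- If the state matrix $A$ is invertible, as it is for an exactly sampled continuous-time plant, then $q=1$ attains every confusion set on all sufficiently long horizons.
- We bound the horizon needed for almost every confusion set from above and below. For one output and invertible $A$, the bounds coincide when $q=1$ or $(n-1)/2\le q<n$, and differ by at most $5q$ for the other $q<n$. Twice that horizon suffices for every confusion set.
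- For stable invertible $A$, large $q$ and long horizons, the least distortion of an exact design exceeds the unrestricted optimum by $\Theta(\|A^q\|)$, uniformly in the horizon.

*Notation.* The cone of real symmetric positive definite $n\times n$ matrices is $\mathbb S^n_+$, and "almost every" refers to Lebesgue measure on it. We write $\succ,\succeq$ for the Loewner order, $\|\cdot\|$ for the Euclidean or spectral norm, and $e_i$ for standard basis vectors. A matrix has *bandwidth* $b$ if its $(j,k)$ entry vanishes whenever $|j-k|>b$.

Section 2 states the problem. Section 3 contains the main theorem, and Section 4 treats distortion. Section 5 gives a comparison and an example, and Section 6 concludes.

## 2. Problem formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),$$
with $x(k)\in\mathbb R^n$, $n\ge2$, and $y(k)\in\mathbb R^p$. The initial state $x_0$ is private. For $k=0,\dots,K-1$, the owner releases $u(k)$ and $y(k)+\xi(k)$. The stacked noise is zero-mean Gaussian with covariance $\Sigma\in\mathbb S^N_+$, where $N=pK$.

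Let $c_1^\top,c_2^\top,\dots$ be the rows of $C,CA,CA^2,\dots$, in this order. The first $N$ of them form the observability matrix $\mathcal O=\mathcal O_K$. Put $\mathcal W_o=\mathcal O^\top\mathcal O$.

**Standing Assumption 1.** The adversary has the model, the released data and $\Sigma$, and uses the best unbiased estimator of $x_0$.

**Standing Assumption 2.** The pair $(A,C)$ is observable and $K\ge\nu$, where $\nu$ is the least integer with $\operatorname{rank}\mathcal O_\nu=n$.

By the Gauss–Markov theorem, the adversary's error covariance is
$$\Gamma(\Sigma)=(\mathcal O^\top\Sigma^{-1}\mathcal O)^{-1}.$$
This matrix determines the confidence ellipsoids for $x_0$ and is called the *confusion set*.

Some of our bounds use a further property. We call $(A,C)$ *regular* if $A$ is invertible and any $n$ consecutive vectors $c_k$ are linearly independent. Every observable single-output pair with invertible $A$ is regular.

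Regularity is also generic for every $p$. It requires only that $\det A$ and $p$ further determinants be nonzero. This holds, for instance, when $A=S^p$ and $C$ has rows $e_1^\top S^{j-1}$, where $S$ is the cyclic shift.

### 2.1 Finitely dependent noise

We call $\Sigma$ *$q$-dependent* if its $p\times p$ blocks satisfy $\Sigma_{kl}=0$ for $|k-l|>q$. By block Cholesky factorization, the noise is then a time-varying moving average of order $q$. Uncorrelated noise is the case $q=0$. Every covariance of bandwidth $pq$ is $q$-dependent. Define
$$\mathcal S(q,K)=\{\Gamma(\Sigma):\ \Sigma\in\mathbb S^N_+\text{ is }q\text{-dependent}\}.$$

### 2.2 The critical horizon

Let $K_q$ be the least $K\ge\nu$ for which $\mathcal S(q,K)$ is dense in $\mathbb S^n_+$, with $K_q=\infty$ if there is none. Density persists for all $K\ge K_q$, since we can append independent noise samples of arbitrarily large variance.

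We use three facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). The image under a semialgebraic map is semialgebraic and has no larger dimension. Taking the closure preserves dimension. A semialgebraic subset of $\mathbb R^d$ with empty interior has measure zero.

Since $\mathcal S(q,K)$ is semialgebraic, the following hold for $K\ge K_q$:

- almost every $\Sigma_v\in\mathbb S^n_+$ belongs to $\mathcal S(q,K)$;
- for every $\Sigma_v\in\mathbb S^n_+$ and $\eta>0$, some $q$-dependent $\Sigma$ satisfies $\Sigma_v\prec\Gamma(\Sigma)\prec(1+\eta)\Sigma_v$.

**Problem 1.** Determine $K_q$, find horizons for which $\mathcal S(q,K)=\mathbb S^n_+$, and bound the distortion needed to attain a prescribed $\Sigma_v$. $\square$

## 3. Finitely dependent output mechanism

We need three lemmas. The first records classical identities of least squares theory; see Rao (1967). The second produces limits of inverses of band matrices. It builds on the low-rank structure of such inverses, which goes back to Asplund (1959). The third reduces noise design to the choice of $n$ indices.

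**Lemma 1.** Let $\Sigma\in\mathbb S^N_+$.

(a) The matrix $\Sigma-\mathcal O\Gamma(\Sigma)\mathcal O^\top$ is positive semidefinite and has rank $N-n$.

(b) For every $P\succeq0$, we have $\Gamma(\Sigma+\mathcal OP\mathcal O^\top)=\Gamma(\Sigma)+P$.

*Proof.* The matrix $\Sigma^{-1/2}\mathcal O\Gamma(\Sigma)\mathcal O^\top\Sigma^{-1/2}$ is an orthogonal projector of rank $n$, which gives (a). For (b), put $\Sigma'=\Sigma+\mathcal OP\mathcal O^\top$. Then
$$\Sigma'\Sigma^{-1}\mathcal O\Gamma(\Sigma)=\mathcal O(\Gamma(\Sigma)+P).$$
Multiply on the left by $\mathcal O^\top\Sigma'^{-1}$. $\blacksquare$

**Lemma 2.** Let $b\ge1$ and $1\le t_1<\dots<t_n\le N$. Let $a_1,\dots,a_n\in\mathbb R^b$ be such that any $b$ or fewer consecutive ones are linearly independent. Let $s_1,\dots,s_N\in\mathbb R^b$ satisfy
$$a_i^\top s_k=0\qquad\text{whenever } t_i<k<t_i+b.\tag{1}$$
Define $w_i\in\mathbb R^N$ by $(w_i)_k=a_i^\top s_k$ for $k\le t_i$ and $(w_i)_k=0$ otherwise. Then $\sum_iw_iw_i^\top$ is a limit of inverses of positive definite matrices of bandwidth $b$.

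*Proof.* We first remove degeneracies. Put $s_k=0$ for $N<k\le N+b$. Choose $g_1,\dots,g_{N+b}\in\mathbb R^b$ such that $g_{t_i}=a_i$ and any $b$ consecutive vectors are independent. This is possible because each of the relevant determinants is a nonzero polynomial in the unprescribed vectors.

Choose $\bar s_k$ with $g_k^\top\bar s_k=1$ and $g_j^\top\bar s_k=0$ for $\max(1,k-b+1)\le j<k$. On any $b$ consecutive indices, the matrix $(g_j^\top\bar s_k)$ is unit triangular. Hence any $b$ consecutive $\bar s_k$ are independent.

The vectors $s'_k=s_k+\varepsilon\bar s_k$ still satisfy (1). For all small $\varepsilon>0$, any $b$ consecutive ones are independent, since their determinant is a polynomial in $\varepsilon$ with nonzero leading coefficient.

For each $k\le N$ outside $\{t_1,\dots,t_n\}$, now replace $g_k$ by a vector of norm $\varepsilon$ orthogonal to $s'_{k+1},\dots,s'_{k+b-1}$. For every $k\le N$ we then have
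$$g_k^\top s'_l=0\quad(k<l<k+b),\qquad g_k^\top s'_k\ne0.\tag{2}$$
The second relation holds because $g_k\neq0$ and $s'_k,\dots,s'_{k+b-1}$ form a basis.

Let $F$ be the $N\times N$ lower triangular matrix with $F_{kl}=g_k^\top s'_l$ for $l\le k$. For each $j\le N$, choose coefficients with
$$L_{jj}=1,\qquad\sum_{l=j}^{j+b}L_{lj}s'_l=0.$$
Those with $l\le N$ form a lower triangular matrix $L$ of bandwidth $b$. For $k>j$, (2) gives
$$(FL)_{kj}=\sum_{l=j}^{\min(k,j+b)}L_{lj}\,g_k^\top s'_l=-\sum_{k<l\le j+b}L_{lj}\,g_k^\top s'_l=0.$$
Thus $\Delta=FL$ is diagonal and invertible, and $(F^\top F)^{-1}=L\Delta^{-2}L^\top$ is positive definite with bandwidth $b$.

As $\varepsilon\to0$, row $t_i$ of $F$ tends to $w_i^\top$ and all other rows tend to zero. Hence $F^\top F\to\sum_iw_iw_i^\top$. $\blacksquare$

**Lemma 3.** Let $b\ge1$ and $1\le t_1<\dots<t_n\le N$, and put $t_j=1$ for $j\le0$. Let $\min(b,n)\le m\le n$, and let $\pi$ be a permutation of $\{1,\dots,n\}$ that is increasing on $\{1,\dots,m\}$. Suppose that
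$$\begin{aligned}
\dim\operatorname{span}\{c_k:t_{i-b}\le k\le t_i\}&\ge\pi(i)&&(1\le i\le m),\\
\dim\operatorname{span}\{c_k:t_{i-b}+b\le k\le t_i\}&\ge\pi(i)&&(m<i\le n).
\end{aligned}\tag{3}$$
Then the set $\mathcal J$ of matrices $\mathcal O^\top\Sigma^{-1}\mathcal O$, with $\Sigma\succ0$ of bandwidth $b$, is dense in $\mathbb S^n_+$.

*Proof. Step 1: a family in the closure of $\mathcal J$.* Put $r_i=0$ for $i\le b$ and $r_i=t_{i-b}+b-1$ for $i>b$. This sequence is nondecreasing, and $r_i<t_i$. For real parameters $\alpha_{il},\sigma_{ij}$ and $k\ge r_i$, define recursively
$$h_i(k)=\sum_{l=1}^b\alpha_{il}\,h_{i-l}(r_i)+\sum_{r_i<j\le\min(k,t_i)}\sigma_{ij}c_j,\qquad v_i=h_i(t_i).\tag{4}$$
The first sum is omitted when $i\le b$. We claim that, for all values of the parameters,
$$\sum_{i=1}^nv_iv_i^\top\in\overline{\mathcal J}.\tag{5}$$

By continuity, we may assume that $\alpha_{ib}\ne0$ for all $i>b$. Set $a_i=e_i$ for $i\le b$ and $a_i=\sum_l\alpha_{il}a_{i-l}$ for $i>b$. Then any $b$ or fewer consecutive $a_i$ are independent.

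Call $i$ *active* at $k$ if $r_i<k<t_i+b$. Two indices active at the same $k$ differ by less than $b$, because $r_{i+b}=t_i+b-1$. We can therefore choose $s_k$ such that, for each $i$ active at $k$,
$$a_i^\top s_k=\begin{cases}\sigma_{ik},&k\le t_i,\\0,&k>t_i.\end{cases}$$
In particular, (1) holds.

Put $Z_k=\sum_{j\le k}c_js_j^\top$. We show by induction on $i$ that
$$Z_ka_i=h_i(k)\qquad\text{for } r_i\le k\le\min(N,t_i+b-1).$$
At $k=r_i$, both sides vanish if $i\le b$. If $i>b$, the identity at $k=r_i$ follows from the induction hypothesis, since $r_{i-l}\le r_i\le t_{i-l}+b-1$ for $1\le l\le b$. After $r_i$, the two sides have the same increments.

Hence $v_i=Z_{t_i}a_i=\mathcal O^\top w_i$, and Lemma 2 gives (5).

*Step 2: the freedom in $v_i$.* From now on, fix $\alpha_{il}=0$ for $i>m$. Let $\theta_i$ collect the remaining parameters with first index $i$. By (4), $v_i=M_i\theta_i$. The matrix $M_i$ is constant if $i\le b$ or $i>m$, and is a polynomial function of $\theta_1,\dots,\theta_{i-1}$ otherwise.

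We claim that $\operatorname{rank}M_i\ge\pi(i)$ on a dense set of parameters. For constant $M_i$, this is (3). For $b<i\le m$, it suffices to give one choice of parameters with this rank, since some minor of order $\pi(i)$ is then a nonzero polynomial.

For $1\le l\le b$, put $k_l=r_i-l+1$. We have
$$t_{i-l}\ge t_{i-b}+b-l=k_l.$$
We also have $r_{i-l}<k_l$. If $i-l>b$, this follows from the strict monotonicity of $(t_j)$; otherwise it follows from $r_i\ge b$.

So we may set $\sigma_{i-l,k_l}=1$ and all other entries of $\theta_{i-l}$ to zero. This gives $h_{i-l}(r_i)=c_{k_l}$. The columns of $M_i$ are then exactly the $c_k$ with $t_{i-b}\le k\le t_i$, and (3) proves the claim.

*Step 3: orthogonalization.* Fix $J\in\mathbb S^n_+$. We prove the following for $d=0,\dots,n$: arbitrarily close to $J$ there is a matrix $J'\succ0$, together with parameters $\theta_j$ for $\pi(j)\le d$, such that the corresponding $v_j$ are orthonormal for the inner product $x^\top J'^{-1}y$. These vectors depend only on those parameters, because $\pi$ is increasing on $\{1,\dots,m\}$.

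The case $d=0$ is trivial. Suppose the assertion holds for some $d<n$, and let $\pi(i)=d+1$. All parameters on which $M_i$ depends have already been chosen. By Step 2, an arbitrarily small perturbation of them gives $\operatorname{rank}M_i\ge d+1$.

The $d$ vectors already chosen are independent, so their perturbed values are $Rv_j$ for some matrix $R$ arbitrarily close to $I$. Replacing $J'$ by $RJ'R^\top$ restores orthonormality. The range of $M_i$ now contains a unit vector orthogonal to these $d$ vectors, and we take it as $v_i$. This completes the induction.

For $d=n$, orthonormality means that $J'=\sum_iv_iv_i^\top$. By (5), $J\in\overline{\mathcal J}$. $\blacksquare$

We can now state the main result.

**Theorem 4.** Let $b=pq$, and assume $q\ge1$ except where $q=0$ is explicitly allowed.

*(i)* If $b\ge n-1$, then $K_q=\nu$. If $A$ is invertible, then for every $q\ge1$,
$$K_q\le\nu+\Big\lceil\frac{n-1}{p}\Big\lceil\frac{\nu+1}{q}\Big\rceil\Big\rceil,$$
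and $\mathcal S(q,K)=\mathbb S^n_+$ for all $K\ge2K_q$.

*(ii)* If $(A,C)$ is regular, then $K_q\le\lceil N_b/p\rceil$, where
$$N_b=\min\Big\{1+\sum_{j=1}^{n-1}\Big\lceil\frac jb\Big\rceil,\ \ \Big\lfloor\frac{n(n-1)}{2b}\Big\rfloor+5b\Big\}.$$

*(iii)* Let $(A,C)$ be any observable pair. Suppose either that $q=0$ and $\operatorname{rank}C<n$, or that $0\le q<K$ and
$$p^2q\Big(K-\frac{q+1}2\Big)+n(p-1)<\frac{n(n-1)}2.\tag{6}$$
Then for every $\kappa\ge1$ there is $\Sigma_v\in\mathbb S^n_+$ such that no $q$-dependent $\Sigma\succ0$ satisfies
$$\kappa^{-1}\Sigma_v\preceq\Gamma(\Sigma)\preceq\kappa\Sigma_v.\tag{7}$$

*(iv)* If $(A,C)$ is regular, then
$$\Big|K_q-\frac{n^2}{2p^2q}\Big|\le\frac np+1.$$

*(v)* If $p=1$, $A$ is invertible and $1\le q<n$, then
$$\max\Big\{\frac{n(n-1)}{2q}+\frac{q+1}2,\ 2n-q-1\Big\}\le K_q\le\frac{n(n-1)}{2q}+5q.$$
Moreover,
$$K_1=\frac{n(n-1)}2+1,\qquad K_q=2n-q-1\quad\text{for }\frac{n-1}2\le q<n.\qquad\square$$

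*Proof.* Inversion is a diffeomorphism of $\mathbb S^n_+$. Hence $\mathcal S(q,K)$ is dense whenever Lemma 3 applies with $t_n\le pK$.

*Statement (i):* We apply Lemma 3 with $m=n$ and $\pi(i)=i$.

If $b\ge n-1$, let $t_i$ be the first index $t$ for which $c_1,\dots,c_t$ have rank $i$. All vectors before $c_{t_1}$ vanish, so (3) holds. Since $t_n\le p\nu$, we get $K_q=\nu$.

If $A$ is invertible, take
$$t_i=p\nu+(i-1)\lceil(\nu+1)/q\rceil.$$
For $i\le b$, the window in (3) contains the rows of $\mathcal O_\nu$. For $i>b$, we have $t_i-t_{i-b}\ge p(\nu+1)$, so the window contains the rows of some $\mathcal O_\nu A^k$. Every window therefore has rank $n$, and the bound on $K_q$ follows.

Now let $K\ge2K_q$ and $\Sigma_v\succ0$. Use independent $q$-dependent noises on the first $K_q$ samples and on the remaining $K-K_q$ samples. Then
$$\Gamma(\Sigma)^{-1}=J_1+(A^{K_q})^\top J_2A^{K_q},$$
where each of $J_1,J_2$ can be chosen freely outside a null subset of $\mathbb S^n_+$. For $J_1$ in the nonempty open set $0\prec J_1\prec\Sigma_v^{-1}$, put
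$$J_2=(A^{-K_q})^\top(\Sigma_v^{-1}-J_1)A^{-K_q}\succ0.$$
This is an invertible affine function of $J_1$, so almost every such $J_1$ makes both matrices admissible. Any such choice gives $\Gamma(\Sigma)=\Sigma_v$.

*Statement (ii):* By regularity, (3) holds as soon as the $i$th window contains at least $\pi(i)$ indices. Define
$$T_i=1+\sum_{j=1}^{i-1}\lceil j/b\rceil,$$
with $T_i=1$ for $i\le1$. The identity $\sum_{j=i-b}^{i-1}\lceil j/b\rceil=i-1$ gives
$$T_i=T_{i-b}+i-1\qquad(i\ge1).\tag{8}$$
Thus $t_i=T_i$, $m=n$ and $\pi(i)=i$ satisfy (3). This proves the first bound in $N_b$. Note also that
$$T_n\le\frac{n(n-1)}{2b}+n,\tag{9}$$
which implies the second bound when $n<2b$.

Let $n\ge2b$. Recursion (8) runs separately in each residue class modulo $b$. We reserve $b$ values of $\pi$ to make these classes finish at nearly the same index.

Put $m=n-b$ and $\pi(n-d)=1+\lfloor dn/b\rfloor$ for $0\le d<b$. Assign the remaining values to $\pi(1)<\dots<\pi(m)$. Write $\pi(i)=i+f(i)$ for $1\le i\le m$, and put $f(i)=0$ for $i\le0$. The function $f$ is nondecreasing and takes values in $[0,b]$. Define
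$$t_i=T_i+\sum_{j\ge0}f(i-jb)\qquad(i\le m).$$
Then $1\le t_1<\dots<t_m$, and (8) gives $t_i=t_{i-b}+\pi(i)-1$. Hence the first line of (3) holds.

For $0\le d<b$,
$$t_m-t_{m-d}=\sum_{j=m-d}^{m-1}\lceil j/b\rceil+\sum_{j\ge0}\big[f(m-jb)-f(m-d-jb)\big].$$
Each term of the first sum lies in $[n/b-2,\,n/b]$. The second sum adds increments of $f$ over disjoint intervals, so it lies in $[0,b]$. It follows that the integers
$$\Lambda_d=t_{m-d}-1+\lfloor dn/b\rfloor$$
satisfy $-b\le\Lambda_d-(t_m-1)\le2b$. Their sum is $\sum_{i=1}^n(\pi(i)-1)=n(n-1)/2$. Therefore
$$\Lambda:=\max_d\Lambda_d\le\frac{n(n-1)}{2b}+3b.$$

Finally, set $t_{n-d}=\Lambda+2b-d$ for $0\le d<b$. The whole sequence is strictly increasing, since $\Lambda\ge\Lambda_0=t_m-1$. For $i=n-d$, the number of indices in the second window of (3) is
$$t_{n-d}-t_{m-d}-b+1\ge\lfloor dn/b\rfloor+b-d\ge\pi(n-d).$$
Lemma 3 applies with the integer $t_n=\Lambda+2b\le n(n-1)/(2b)+5b$.

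*Statement (iii):* The idea is that a very eccentric ellipsoid determines an orthonormal frame, which has $n(n-1)/2$ degrees of freedom. Rescaling the noise innovations supplies none of them.

A $q$-dependent $\Sigma\succ0$ factors as $L\Delta L^\top$. Here $\Delta\succ0$ is block diagonal, and $L$ is block unit lower triangular with $L_{kl}=0$ for $k-l>q$. The matrix $L$ has $p^2q(K-(q+1)/2)$ free entries. Let $U_k(L)$ be the $k$th block row of $L^{-1}\mathcal O$. Diagonalizing the blocks of $\Delta^{-1}$ gives
$$\Gamma(\Sigma)^{-1}=\sum_{j=1}^Nz_jz_j^\top,\tag{10}$$
where each $z_j$ is a positive multiple of $U_k(L)^\top\omega$ for some $k$ and some unit vector $\omega\in\mathbb R^p$.

Let $\mathcal Q$ be the set of orthogonal matrices obtained by applying Gram–Schmidt to invertible matrices of the form
$$\big[\,U_{k_1}(L)^\top\omega_1\ \ \cdots\ \ U_{k_n}(L)^\top\omega_n\,\big],$$
over all choices of $L$, indices $k_i$ and unit vectors $\omega_i$. This set is semialgebraic and invariant under changes of column signs. Its dimension is at most the left side of (6).

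The orthogonal group has dimension $n(n-1)/2$. So under (6) there is an orthogonal matrix $Q\notin\overline{\mathcal Q}$. The same is true if $q=0$ and $\operatorname{rank}C<n$. In that case $L=I$, and the first column of every member of $\overline{\mathcal Q}$ lies in one of the $K$ proper subspaces $\operatorname{range}(CA^k)^\top$.

Put $E=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and $\Sigma_v=QE^{-2}Q^\top$. Suppose that (7) is solvable along a sequence $\varepsilon\downarrow0$. Write the vectors in (10) as $z_j=QEx_j$. Then
$$\kappa^{-1}I\preceq\sum_{j=1}^Nx_jx_j^\top\preceq\kappa I.$$
Along a subsequence, the $x_j$ converge to vectors that span $\mathbb R^n$. By column pivoting, we can select $j_1,\dots,j_n$ so that the limit of $X=[x_{j_1}\cdots x_{j_n}]$ has nonzero leading principal minors.

For small $\varepsilon$ we thus have $X=X_LX_U$, where $X_L$ is unit lower triangular and bounded, and $X_U$ is upper triangular and invertible. Hence
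$$[z_{j_1}\cdots z_{j_n}]=Q\,(EX_LE^{-1})\,(EX_U).$$
The middle factor tends to $I$, because its entries below the diagonal are $\varepsilon^{i-j}(X_L)_{ij}$. The last factor is upper triangular, so it affects Gram–Schmidt only through column signs. Therefore $Q\in\overline{\mathcal Q}$, a contradiction. So (7) is unsolvable for all small $\varepsilon$.

*Statement (iv):* The upper bound follows from (ii) and (9). If $q<K_q$, then (6) must fail at $K=K_q$ by (iii) with $\kappa=2$. This gives $K_q\ge n^2/(2p^2q)-n/p$. If $q\ge K_q$, then $q\ge n/p$, and so $n^2/(2p^2q)\le n/(2p)\le K_q$.

*Statement (v):* The pair is regular and $q<n\le K_q$. The upper bound follows from (ii), and the first lower bound from (iii).

For the second lower bound, suppose that $n\le K\le2n-q-2$, and put $\mu=K-n+1$. Let $H_1$ and $H_2$ consist of the first and the last $\mu$ rows of $\mathcal O$. Both have rank $\mu$, and their index sets are at distance $n-\mu>q$.

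If $\Sigma$ is $q$-dependent and $\Gamma(\Sigma)=\Sigma_v$, then $-H_1\Sigma_vH_2^\top$ is a submatrix of $\Sigma-\mathcal O\Sigma_v\mathcal O^\top$. The latter has rank $\mu-1$ by Lemma 1(a). Hence
$$\det(H_1\Sigma_vH_2^\top)=0.$$

This polynomial does not vanish on all symmetric matrices. To see this, extend a basis of the intersection of the two row spaces to bases $(x_i)$ and $(y_i)$ of those spaces. The distinct vectors among them are independent, so some symmetric $P$ satisfies $x_i^\top Py_j=\delta_{ij}$. Thus $\mathcal S(q,K)$ is not dense, and $K_q\ge2n-q-1$.

Finally, $T_n=n(n-1)/2+1$ when $q=1$, and $T_n=2n-q-1$ when $q\le n-1\le2q$. In both cases (ii) meets the lower bound. $\blacksquare$

Theorem 4 concerns feasibility, and its construction may use large variances. We next show that, for stable systems, a longer correlation length gives exact designs with nearly optimal distortion.

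## 4. Near-optimal mechanism design

The mean squared distortion of the released record is $\operatorname{tr}\Sigma$. For a prescribed $\Sigma_v\succ0$, define
$$\mathcal E(q,K)=\inf\{\operatorname{tr}\Sigma:\ \Sigma\succ0\text{ is }q\text{-dependent},\ \Gamma(\Sigma)=\Sigma_v\}.$$
Also put
$$\gamma_k=\|CA^k\Sigma_v^{1/2}\|,\qquad\tau=\sum_{\substack{0\le k,l<K\\|k-l|>q}}\gamma_k\gamma_l.$$

**Theorem 5.** *(i)* If $\tau<\lambda_{\min}(\Sigma_v\mathcal W_o)$, then $\Sigma_v\in\mathcal S(q,K)$ and
$$\operatorname{tr}(\Sigma_v\mathcal W_o)\le\mathcal E(q,K)\le\operatorname{tr}(\Sigma_v\mathcal W_o)+p\tau.$$

*(ii)* Let $A$ be Schur stable and invertible. There are $q_0$ and $\beta_1,\beta_2>0$, depending only on $(A,C,\Sigma_v)$, such that for all $q\ge q_0$ and $K\ge q+2\nu$,
$$\beta_1\|A^q\|\le\mathcal E(q,K)-\operatorname{tr}(\Sigma_v\mathcal W_o)\le\beta_2\|A^q\|.\qquad\square$$

*Proof. Statement (i):* The lower bound follows from Lemma 1(a).

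For the upper bound, write $\lambda=\lambda_{\min}(\Sigma_v\mathcal W_o)$ and take $0<\eta<(\lambda-\tau)/2$. Set
$$\delta_k=\eta+\gamma_k\sum_{l:\,|k-l|>q}\gamma_l,\qquad\Delta=\operatorname{blockdiag}(\delta_0I_p,\dots,\delta_{K-1}I_p).$$
Then $2\delta_k\le2\eta+\tau<\lambda$.

For $0\preceq P\preceq\Sigma_v$, let $H(P)$ be obtained from $\mathcal OP\mathcal O^\top$ by setting to zero all blocks with $|k-l|\le q$. Each remaining block has norm at most $\gamma_k\gamma_l$. For $x\ne0$,
$$|x^\top H(P)x|\le\sum_{|k-l|>q}\gamma_k\gamma_l\,\frac{\|x_k\|^2+\|x_l\|^2}2<x^\top\Delta x.$$
Hence $S(P)=\Delta-H(P)$ satisfies $0\prec S(P)\preceq\lambda I$, and so
$$0\prec\Gamma(S(P))\preceq\lambda\mathcal W_o^{-1}\preceq\Sigma_v.$$

The continuous map $P\mapsto\Sigma_v-\Gamma(S(P))$ therefore sends the compact convex set $\{0\preceq P\preceq\Sigma_v\}$ into itself. By Brouwer's theorem it has a fixed point $P$. The matrix
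$$\Sigma=\mathcal OP\mathcal O^\top+S(P)$$
is positive definite and $q$-dependent. Lemma 1(b) gives $\Gamma(\Sigma)=\Sigma_v$. Moreover, $\operatorname{tr}\Sigma\le\operatorname{tr}(\Sigma_v\mathcal W_o)+p\tau+pK\eta$. Let $\eta\to0$.

*Statement (ii):* Put $\bar\gamma=\sum_{k\ge0}\|CA^k\|<\infty$. Since $\gamma_{j+q}\le\|CA^j\|\,\|A^q\|\,\|\Sigma_v\|^{1/2}$, we have
$$\tau\le2\bar\gamma^2\|\Sigma_v\|\,\|A^q\|.$$
Also, $\mathcal W_o\succeq\mathcal O_\nu^\top\mathcal O_\nu\succ0$. Thus (i) applies for all large $q$, uniformly in $K$, and gives the upper bound.

For the lower bound, let $\Sigma$ be feasible and put $S=\Sigma-\mathcal O\Sigma_v\mathcal O^\top\succeq0$. The submatrix of $S$ with block rows $q+\nu,\dots,q+2\nu-1$ and block columns $0,\dots,\nu-1$ equals $-\mathcal O_\nu A^{q+\nu}\Sigma_v\mathcal O_\nu^\top$. In a positive semidefinite matrix, a submatrix with disjoint row and column sets has norm at most half the trace. Hence
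$$\operatorname{tr}S\ge2\,\sigma_{\min}(\mathcal O_\nu A^\nu)\,\sigma_{\min}(\mathcal O_\nu\Sigma_v)\,\|A^q\|.$$
Both singular values are positive, since the matrices have full column rank. $\blacksquare$

**Remark 6 (Unrestricted noise).** For $q\ge K-1$ we have $\tau=0$, so the least distortion is $\operatorname{tr}(\Sigma_v\mathcal W_o)$. This is the cost of the degenerate noise $\xi(k)=CA^kz$ with $z\sim\mathcal N(0,\Sigma_v)$, a form used by Farokhi and Sandberg (2019). The new content of Theorem 5 is the case of finite correlation length.

**Remark 7 (Singular dynamics).** Invertibility cannot be dropped from the second part of Theorem 4(i). For a scalar delay line, $c_k=e_k$ for $k\le n$ and $c_k=0$ afterwards. Partitioning $\Sigma$ after index $n$ gives $\Gamma(\Sigma)=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$. If $q\le n-2$, its $(1,n)$ entry vanishes on every horizon, so $K_q=\infty$. For $p=1$, the condition $b\ge n-1$ is therefore the best one valid for all observable systems.

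## 5. Comparison and case study

### 5.1 Comparison with the unrestricted design

The design of Hosseinalizadeh and Monshizadeh (2023) allows $q=K-1$. For a single-output system with $n=10$ and invertible $A$, Theorem 4 gives the following horizons for shorter correlation lengths.

| $q$ | 0 | 1 | 2 | 3 | 4 | 5 | 7 | 9 |
|---|---|---|---|---|---|---|---|---|
| $K_q$ | $\infty$ | 46 | 24–26 | 17–19 | 15–16 | 14 | 12 | 10 |

Theorem 4(iii) also limits the approximate uncorrelated design suggested in that paper. If $\operatorname{rank}C<n$, no finite horizon gives a multiplicative guarantee that holds for all targets.

Their distortion guarantee is $pK\lambda_{\max}(\Sigma_v\mathcal W_o)$. Under the assumptions of Theorem 5(ii), the distortion stays bounded as $K\to\infty$, with $q$ fixed and the confusion set attained exactly.

### 5.2 Case study

Consider $y(k+3)=y(k)+y(k+1)+y(k+2)$ with $x_0=(y(0),y(1),y(2))^\top$. Here $c_i=e_i$ for $i\le3$, $c_4=(1,1,1)^\top$, and $K_1=4$. Take
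$$\Sigma_v=\begin{bmatrix}2&0&1\\0&3&0\\1&0&2\end{bmatrix}.$$
With three samples, $\Gamma(\Sigma)=\Sigma$, so no 1-dependent noise attains this target. With four samples, it is attained by
$$\Sigma=\mathcal O\Sigma_v\mathcal O^\top+ss^\top=\begin{bmatrix}3&1&0&0\\1&4&-1&0\\0&-1&3&6\\0&0&6&18\end{bmatrix},\qquad s=\begin{bmatrix}1\\1\\-1\\-3\end{bmatrix}.$$

The same system shows that exceptional targets can exist at $K=K_q$. Let
$$\Sigma_v=\begin{bmatrix}2&-1&-1\\-1&2&0\\-1&0&2\end{bmatrix}.$$
By Lemma 1(a), any solution with $K=4$ has the form $\mathcal O\Sigma_v\mathcal O^\top+ss^\top$. It is tridiagonal only if $s_1s_3=1$, $s_1s_4=0$ and $s_2s_4=-1$, which is impossible. This target can still be approximated arbitrarily well with four samples, and Theorem 4(i) attains it exactly with eight.

## 6. Conclusion

For observable systems with invertible dynamics, correlation between adjacent noise samples produces every prescribed confusion set once the horizon is long enough. For one output and $1\le q<n$, we found the horizon needed for almost every set within $5q$ samples, and exactly for $q=1$ and $q\ge(n-1)/2$. For stable invertible dynamics, large $q$ and long horizons, the extra distortion has order $\|A^q\|$.

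The exact value of $K_q$ for intermediate $q$ remains open. So does the least horizon that leaves no exceptional target, which lies between $K_q$ and $2K_q$ when $A$ is invertible.
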